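# The Limiting Null Distributions of Bayesian Cross-Validation Checks in Inverse Regression Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverse reference distribution approach of Bhattacharya (2013) checks a Bayesian regression model by redrawing every covariate from its leave-one-out posterior. It underlies the model selection procedure of Chatterjee and Bhattacharya (2020a), but how often it rejects a correct model has not been determined. Its tail probability has been stated to be exactly uniform, and we show that this is false.

In this article we find all the limiting null distributions of the check, for exchangeable data with an arbitrary likelihood and an arbitrary proper prior. Outside a set of sample sizes of density zero, the possible limits of the standardized statistic are exactly the laws of $E(W\mid\vartheta+W)$ and their weak limits, where $W$ is standard normal and independent of $\vartheta$. This determines the worst asymptotic Type-I error over all Bayesian models. At nominal level $0.05$ it is strictly greater than $0.05$ and less than $0.0591$. The exceptional sample sizes are unavoidable in general, and they disappear when the sampling distribution can be estimated at rate $o(n^{-1/4})$.

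The main tool is a Bernstein–von Mises type theorem without regularity conditions: the posterior of any standardized sum behaves asymptotically like the posterior of the noise in a normal location problem.

**Keywords:** *Bernstein–von Mises theorem; Inverse reference distribution; Leave-one-out cross-validation; Model adequacy; Stein's method; Type-I error.*

## 1 Introduction

A model check can guide model selection only if one knows how it behaves when the model is right. For Bayesian inverse regression, this basic information has been missing.

In inverse regression the responses are modeled given the covariates, while the goal is to recover covariates from responses. Palaeoclimate reconstruction is the standard example: species counts are modeled given climate, and past climates are then inferred from fossil counts. For such problems Bhattacharya (2013) introduced the inverse reference distribution (IRD). Each covariate is redrawn, independently, from its leave-one-out posterior, and the model is rejected if an observed discrepancy measure falls in the tails of the resulting distribution. The method has been applied to large semiparametric models (Mukhopadhyay and Bhattacharya, 2013).

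Chatterjee and Bhattacharya (2020b) prove consistency of the IRD, and Chatterjee and Bhattacharya (2020a) build a multiple testing procedure for model selection on it. Both papers let the number $m$ of replicates per covariate tend to infinity. The IRD then collapses to a point, and the second paper notes that its asymptotic theory is governed by the forward problem. For fixed $m$, Bhattacharya (2013, Section 4) states that the tail probability of the IRD is uniform at every sample size, including in the cross-validated version. Remark 8 below shows that it can instead converge to $1/2$.

The difficulty is that leave-one-out residuals are dependent, while the IRD treats them as independent. Gelfand et al. (1992) noted this dependence in forward problems, and Tesso and Vehtari (2026) study it in regular parametric models. In such models the effect of estimation on a test statistic is classical (Durbin, 1973; Robins et al., 2000). Normal limits for nonparametric posteriors are available under conditions on the likelihood and the prior (Castillo and Rousseau, 2015; Rosa, 2026). The results we know of for arbitrary priors concern a different quantity, the posterior predictive $p$-value. Its error rate is at most twice the nominal one (Meng, 1994), and its possible laws are described by the convex order (Rubin-Delanchy and Lawson, 2014).

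In this article we solve the calibration problem for the IRD with fixed $m$, for every likelihood and every proper prior. The limits need not be normal, but Theorem 7 shows that they are precisely those arising from a one-dimensional normal location problem. Consequently, with $z=\Phi^{-1}(1-\alpha/2)$, the worst asymptotic error of the nominal level $\alpha$ check is

$$\alpha^*=\sup_G\ \Pr\{|E(W\mid\vartheta+W)|>z\},\qquad \vartheta\sim G\text{ independent of }W\sim N(0,1).\tag{1.1}$$

Theorem 9 gives $\alpha<\alpha^*\le\alpha(1+z^{-2})$. Thus the check can exceed its nominal level, but only slightly, however irregular the model.

The proof has two parts. The leave-one-out statistic is asymptotically the posterior mean of the statistic that one would use if the parameter were known (Theorem 5). The posterior of the latter satisfies a Stein identity on the space of probability measures (Theorem 4), and this identity characterizes the normal location problem (Theorem 2).

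Section 2 describes the setup. Sections 3 and 4 develop the general theory, which Sections 5 and 6 apply to the IRD and its error rate. Section 7 treats the exceptional sample sizes, and Section 8 gives corrected procedures. We conclude in Section 9.

## 2 The inverse regression setup and the inverse reference distribution

### 2.1 The model

Let $Z_i=(x_i,y_i)$ take values in a product of standard Borel spaces. The response $y_i$ may consist of any fixed number of replicates. Given $\theta$, the pairs are independent, $x_i$ follows the covariate prior $\pi(\cdot\mid\theta)$, and $y_i$ follows the forward model given $(\theta,x_i)$. Write $P_\theta$ for the law of a pair, and $\pi_\theta(\cdot\mid y)$ for the corresponding conditional law of $x$ given $y$.

The parameter has an arbitrary proper prior $\Pi$, and $\mathbb P$ denotes the joint law. No dominating measure is assumed, so $(Z_i)$ can be any infinite exchangeable sequence. We identify $\theta$ with $P_\theta$, so that $\theta$ is almost surely a function of $Z_2,Z_3,\ldots$.

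Put $\mathcal F_n=\sigma(Z_1,\ldots,Z_n)$ and $E_n=E(\cdot\mid\mathcal F_n)$. We write $\|\cdot\|$ for the $L^2(\mathbb P)$ norm, $\rho(f)$ for $\int f\,d\rho$, and $\phi,\Phi$ for the standard normal density and distribution function. Constants $C$ may change from line to line.

### 2.2 The check

Let $\mathbf X_n=(x_1,\ldots,x_n)$ and $\mathbf Y_n=(y_1,\ldots,y_n)$. Let $\pi_{i,n}$ be the conditional law of $x_i$ given $\mathbf Y_n$ and the other $n-1$ covariates. For a bounded measurable function $d$, consider the discrepancy measure

$$T(\mathbf v)=\frac1n\sum_{i=1}^n d(v_i,\pi_{i,n}).$$

The IRD is the law of $T(\tilde{\mathbf X}_n)$ when the $\tilde x_i\sim\pi_{i,n}$ are drawn independently given the data. Its tail probability is

$$p_n=\Pr\{T(\tilde{\mathbf X}_n)>T(\mathbf X_n)\mid\mathcal F_n\}.$$

The check at nominal level $\alpha\in(0,1)$ rejects if $p_n\notin[\alpha/2,1-\alpha/2]$. Define

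$$\xi(x,\pi)=d(x,\pi)-\int d(u,\pi)\,\pi(du),\qquad s_n^2=\sum_{i=1}^n\int\xi(u,\pi_{i,n})^2\,\pi_{i,n}(du).$$

The observed discrepancy, standardized by the mean and variance of the IRD, is

$$R_n=\frac1{s_n}\sum_{i=1}^n\xi(x_i,\pi_{i,n}),\qquad\text{with }0/0=0 .$$

When $\theta$ is known, the residual is $\gamma_\theta(x,y)=\xi(x,\pi_\theta(\cdot\mid y))$. It has mean zero under $P_\theta$, and we denote its variance by $\sigma^2(\theta)$.

### 2.3 Assumptions and examples of discrepancy measures

- **(A1)** There is a bounded measurable map $\psi$ into a separable Hilbert space such that $|\xi(x,\pi)-\xi(x,\pi')|\le|\pi(\psi)-\pi'(\psi)|$ for all $x,\pi,\pi'$.
- **(A2)** $\sigma(\theta)>0$ for $\Pi$-almost all $\theta$.

Condition (A1) does not involve the model, and (A2) only excludes degeneracy. Chatterjee and Bhattacharya (2020a) take a compact covariate space, say contained in $[a,b]$, and use

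$$d_1(x,\pi)=\frac{|x-\operatorname{mean}(\pi)|}{\sqrt{\operatorname{var}(\pi)+c}},\qquad d_2=d_1^2,\qquad c>0.$$

For both choices, $\xi$ is Lipschitz in $\pi$ for the $L^1[a,b]$ distance between distribution functions. Hence (A1) holds with $\psi(x)=C\,1_{[x,b]}\in L^2[a,b]$. Their Mahalanobis discrepancy for bounded vector covariates satisfies (A1) with $\psi(x)=C(x,xx^T)$.

### 2.4 The data-generating distribution

We call a sequence of laws $\mathbb P^{(n)}$ for the data *admissible* in either of two cases:

1. All of them equal one law $\mathbb P_0\ll\mathbb P$.
2. They have uniformly bounded densities $\chi_n$ with respect to $\mathbb P$, where $\chi_n$ is $\mathcal F_{l_n}$-measurable and $l_n=o(n)$.

The first case allows the true parameter to be drawn from any distribution absolutely continuous with respect to $\Pi$. The second is used in Theorem 10. Posteriors are always computed from $\Pi$. In both cases, convergence to zero in $\mathbb P$-probability implies the same under $\mathbb P^{(n)}$.

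Distances between laws refer to the bounded Lipschitz metric. A set $\mathcal N$ of positive integers has *density one* if $|\mathcal N\cap[1,N]|/N\to1$.

## 3 The posterior of the noise in the normal location problem

### 3.1 The limit classes

Let $\mathcal P_2$ be the space of laws on $\mathbb R$ with finite variance, with the quadratic Wasserstein metric $\mathcal W_2$. The mean $S(\rho)$ and the variance $V(\rho)$ are continuous on $\mathcal P_2$.

For a probability measure $G$ on $\mathbb R$, let $p_G=\phi*G$. The posterior of $W$ given $\vartheta+W=t$ is

$$\rho_{G,t}(f)=\frac1{p_G(t)}\int f(t-\vartheta)\,\phi(t-\vartheta)\,G(d\vartheta).$$

Let $Q_G$ be the law of $\rho_{G,t}$ when $t\sim p_G$, and let $\nu_G$ be the law of its mean. Define the weak closures

$$\mathcal C=\overline{\{Q_G\}},\qquad \mathcal S=\overline{\{\nu_G\}}.$$

Writing $w$ for the identity function, put $\mathcal A_\rho f=\rho(f'-wf)+S(\rho)\rho(f)$. Differentiation gives

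$$p_G'(t)=-S(\rho_{G,t})\,p_G(t),\qquad \frac d{dt}\rho_{G,t}(f)=\mathcal A_{\rho_{G,t}}f,\qquad \frac d{dt}S(\rho_{G,t})=1-V(\rho_{G,t}).\tag{3.1}$$

The first and last relations are Tweedie's formulae (Efron, 2011).

**Lemma 1.** *The map $G\mapsto Q_G$ is continuous, $\mathcal C$ is compact and convex, and $\mathcal S$ is the set of laws of $S(\rho)$ under the members of $\mathcal C$.*

*Proof.* If $G_j\to G$ weakly, then $p_{G_j}(t)\to p_G(t)$ and $\rho_{G_j,t}\to\rho_{G,t}$ in $\mathcal P_2$ for every $t$. Scheffé's theorem gives $Q_{G_j}\to Q_G$.

The sets $\{\rho:\rho(w^4)\le a\}$ are compact in $\mathcal P_2$, and $E\rho(w^4)=3$ under every $Q_G$. Hence $\mathcal C$ is compact, which also gives the assertion about $\mathcal S$.

Finally, translating $G$ does not change $Q_G$. Mix two compactly supported priors after translating one of them by $a$. As $a\to\infty$, the law of the posterior converges to the corresponding mixture of the two laws. This proves convexity. ∎

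### 3.2 A characterization of the limit class

If $\rho$ has all exponential moments, define

$$L_t(\rho)=\int\frac{\phi(w+t)}{\phi(w)}\,\rho(dw),\qquad \rho^{[t]}(f)=\frac1{L_t(\rho)}\int f(w+t)\,\frac{\phi(w+t)}{\phi(w)}\,\rho(dw).$$

Then $(\rho^{[t]})^{[u]}=\rho^{[t+u]}$, and

$$\frac d{dt}\log L_t=-S(\rho^{[t]}),\qquad \frac{d^2}{dt^2}\log L_t=V(\rho^{[t]})-1.\tag{3.2}$$

**Theorem 2.** *Let $\rho$ be a random element of $\mathcal P_2$ with law $Q$ and $E|S(\rho)|<\infty$. The following are equivalent.*

*(i) $Q\in\mathcal C$.*

*(ii) For all $r\ge1$, all $\mathbf f=(f_1,\ldots,f_r)$ with $f_j\in C_c^\infty(\mathbb R)$, and all $\Psi\in C^2(\mathbb R^r)$,*

$$E\big[S(\rho)\,\Psi(\rho(\mathbf f))\big]=\sum_{j=1}^rE\big[\partial_j\Psi(\rho(\mathbf f))\,\mathcal A_\rho f_j\big].\tag{3.3}$$

*(iii) The mean measure $E\rho$ is $N(0,1)$, and for all $t$ and all measurable $F\ge0$,*

$$E\big[L_t(\rho)\,F(\rho^{[t]})\big]=EF(\rho).\tag{3.4}$$

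*Proof.* **(i) implies (ii).** By (3.1), the identity (3.3) for $Q_G$ says that the derivative of $p_G(t)\Psi(\rho_{G,t}(\mathbf f))$ integrates to zero. The integrands in (3.3) are continuous in $\rho$ and bounded by $C(1+|S|)$. Since $ES^2\le1$ under every $Q_G$, the identity passes to $\mathcal C$.

**(ii) implies (iii).** Take $r=1$, $\Psi(u)=u$ and $f=k/\phi$ with $k\in C_c^\infty$. As $f'-wf=k'/\phi$, we obtain $E\rho(k'/\phi)=0$. So $(E\rho)/\phi$ is a multiple of Lebesgue measure, and $E\rho=N(0,1)$.

Let $G_\rho$ be the image of $\rho(dw)/\phi(w)$ under $w\mapsto-w$. This random measure may have infinite mass. Its mean is Lebesgue measure, so

$$(k*G_\rho)(t)=\rho\big(k(t+\cdot)/\phi\big),\qquad E|(k*G_\rho)(t)|\le\int|k|.\tag{3.5}$$

Fix $F\in C_c^\infty(\mathbb R^r)$. Put $\Psi(u_0,u)=u_0F(u/u_0)$ for $u_0>0$, and $\Psi(0,u)=0$. This function is homogeneous of degree one. Its gradient is bounded, so it is Lipschitz on $[0,\infty)\times\mathbb R^r$.

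Take $\mathbf k=(k_0,\ldots,k_r)$ with $k_j\in C_c^\infty$ and $k_0\ge0$, and let $U(t)=(\mathbf k*G_\rho)(t)$. For $\mathbf f=\mathbf k(t+\cdot)/\phi$ we have

$$\rho(\mathbf f)=U(t),\qquad \mathcal A_\rho\mathbf f=U'(t)+S(\rho)U(t).$$

Apply (3.3) to $\Psi_\epsilon(u_0,u)=\Psi(u_0+\epsilon,u)$, which is smooth near the range of $U(t)$. Euler's relation gives $\Psi_\epsilon(U)-U\cdot\nabla\Psi_\epsilon(U)=\epsilon\,\partial_0\Psi_\epsilon(U)$. Therefore

$$\frac d{dt}E\Psi_\epsilon(U(t))=\epsilon\,E\big[S(\rho)\,\partial_0\Psi_\epsilon(U(t))\big]=O(\epsilon),$$

uniformly in $t$. Letting $\epsilon\to0$ shows that $E\Psi(U(t))$ does not depend on $t$.

By (3.5) and the Lipschitz property, this remains true for $\mathbf k=(\phi,h_1\phi,\ldots,h_r\phi)$ with $h_j\in C_c^\infty$. For this choice,

$$\Psi\big((\mathbf k*G_\rho)(t)\big)=L_t(\rho)\,F\big(\rho^{[t]}(\mathbf h)\big).\tag{3.6}$$

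Comparison with $t=0$ proves (3.4) for the functions $\rho\mapsto F(\rho(\mathbf h))$. These determine laws on $\mathcal P_2$, and $EL_t=1$. Hence (3.4) holds in general.

**(iii) implies (i).** Keep the notation of (3.6). Let $G^b$ be the restriction of $G_\rho$ to $[0,b]$, and let $M_b$ be its mass. Since $EM_b=b$, the law

$$Q^b=E\big[(M_b/b)\,Q_{G^b/M_b};\ M_b>0\big]$$

is a mixture of members of $\mathcal C$. By Lemma 1 it belongs to $\mathcal C$. By homogeneity,

$$\int F(\rho(\mathbf h))\,Q^b(d\rho)=\frac1b\,E\int_{\mathbb R}\Psi\big((\mathbf k*G^b)(t)\big)\,dt .$$

Replace the inner integral by $\int_0^b\Psi((\mathbf k*G_\rho)(t))\,dt$. Since $\Psi$ is Lipschitz and vanishes at zero, the error is at most

$$\frac Cb\iint\phi(t-\vartheta)\,1\{\text{exactly one of }t,\vartheta\text{ lies in }[0,b]\}\,dt\,d\vartheta=O(1/b).$$

By (3.4) and (3.6), the new expression equals $EF(\rho(\mathbf h))$. Thus $Q$ is the only possible limit point of $Q^b$ as $b\to\infty$. Compactness gives $Q\in\mathcal C$. ∎

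Identity (3.3) is a measure-valued form of the characterization of Stein (1972). Identity (3.4) is of Palm type, like those for tangent measures (Mörters and Preiss, 1998) and for tail processes (Basrak and Segers, 2009).

**Lemma 3.** *No member of $\mathcal S$ has an atom at a point $s\ne0$.*

*Proof.* Let $Q\in\mathcal C$ and $A=\{\rho:S(\rho^{[t]})=s\text{ for all }t\}$. Then $1_A(\rho^{[t]})=1_A(\rho)$, and $L_t=e^{-st}$ on $A$. So (3.4) gives $Q(A)=e^{-st}Q(A)$, whence $Q(A)=0$.

Off $A$, the analytic function $t\mapsto S(\rho^{[t]})$ equals $s$ only on a discrete set. Apply (3.4) with $F=1\{S=s\}$ and integrate over $t\in[0,1]$ to obtain $Q(S=s)=0$. ∎

## 4 Asymptotic properties of the posterior of a standardized sum

Let $g_\theta(\cdot)$ be any jointly measurable function with $P_\theta(g_\theta)=0$ and $P_\theta(g_\theta^2)=1$ almost surely. Write $g_i=g_\theta(Z_i)$ and

$$W_n=\frac1{\sqrt n}\sum_{i=1}^ng_i .$$

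This is a realized discrepancy in the sense of Gelman et al. (1996). Let $\rho_n$ be its posterior distribution given $\mathcal F_n$, and let $S_n=S(\rho_n)=E_nW_n$. The next theorem needs no further assumption.

**Theorem 4.** *There is a set $\mathcal N$ of density one such that, for every admissible sequence, the distance from the law of $\rho_n$ under $\mathbb P^{(n)}$ to $\mathcal C$ tends to zero along $\mathcal N$.*

*Proof.* **Step 1: reductions.** Any density $d\mathbb P_0/d\mathbb P$ is an $L^1$ limit of bounded densities depending on finitely many observations. So it suffices to treat $\mathbb P^{(n)}=\chi_n\mathbb P$, the second case of Section 2.4.

Attach an independent random sign $\varepsilon_i$ to each observation. This does not change $\rho_n$. For a bounded function $\gamma$ with $P_\theta(\gamma)=0$, and for $\eta>0$, the function

$$g'=\frac{\gamma+\eta\varepsilon}{\sqrt{P_\theta(\gamma^2)+\eta^2}}\tag{4.1}$$

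is bounded, and has mean zero and variance one given $\theta$. If $\gamma$ is a recentred truncation of $g$ and $\eta$ is small, then $\|g_1-g'_1\|$ is as small as we please. The corresponding posteriors satisfy $E\,\mathcal W_2^2(\rho_n,\rho_n')\le\|g_1-g_1'\|^2$.

We may therefore assume that $g$ is bounded, provided that one set $\mathcal N$ serves a countable family of approximants. Step 2 provides this.

**Step 2: choice of $\mathcal N$.** Put $e_n=g_n-E_ng_n$. By exchangeability and martingale convergence, $\|e_n\|=\|g_1-E_ng_1\|\to0$.

For $f\in C_c^\infty$, let $\Delta_n(f)=\rho_n(f)-\rho_{n-1}(f)$. Since $g$ is bounded and $f$ has compact support,

$$f(W_n)=f(W_{n-1})+n^{-1/2}g_nf'(W_{n-1})+O(1/n),\tag{4.2}$$

with a nonrandom bound on the remainder. Hence $|E_{n-1}\Delta_n(f)|\le C/n$, and

$$E\rho_n(f)^2-E\rho_{n-1}(f)^2=\|\Delta_n(f)\|^2+O(1/n).$$

Summation gives $\sum_{N<n\le2N}\|\Delta_n(f)\|^2\le C$. So $n\|\Delta_n(f)\|^2$ has bounded Cesàro means. It follows, using the Cauchy–Schwarz inequality for the second, that the sequences

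$$\sqrt n\,\|\Delta_n(f)\|^2\qquad\text{and}\qquad\sqrt n\,\|\Delta_n(f)\|\,\|e_n\|\tag{4.3}$$

have Cesàro limit zero.

Fix a countable set $\mathcal D\subset C_c^\infty$ such that every $f\in C_c^\infty$ is a $C^1$ limit of members of $\mathcal D$ with a common compact support. By Lemma A.1, the sequences (4.3) tend to zero along one set $\mathcal N$ of density one, for all $f\in\mathcal D$ and all the approximants. Limits below are along $\mathcal N$.

**Step 3: symmetry.** Let $H_n$ be uniformly bounded functions of $(\theta,Z_1,\ldots,Z_n)$, symmetric in $Z_{l_n+1},\ldots,Z_n$. Then

$$E[W_nH_n]=\sqrt n\,E[g_nH_n]+o(1),\qquad E[(W_n-S_n)H_n]=\sqrt n\,E[e_nH_n]+o(1).\tag{4.4}$$

Indeed, write $W_n$ and $W_n-S_n$ as normalized sums of the $g_i$ and the $g_i-E_ng_i$, respectively. The first $l_n$ terms together have norm at most $\sqrt{l_n/n}$, and the other terms contribute equally. The resulting factor $1-l_n/n$ can be dropped because the left sides are bounded.

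**Step 4: the Stein identity.** Fix $f_1,\ldots,f_r\in\mathcal D$ and $\Psi\in C^2$. Write $\Psi_n=\Psi(\rho_n(\mathbf f))$ and $a_{j,n}=\partial_j\Psi(\rho_n(\mathbf f))$. Use (4.4), then $E_{n-1}g_n=0$, and then Taylor's theorem with (4.3):

$$\begin{aligned}E[\chi_nS_n\Psi_n]&=E[\chi_nW_n\Psi_n]=\sqrt n\,E[\chi_ng_n(\Psi_n-\Psi_{n-1})]+o(1)\\&=\sum_j\sqrt n\,E[\chi_na_{j,n-1}\,g_n\Delta_n(f_j)]+o(1).\end{aligned}\tag{4.5}$$

Fix $j$ and omit it from the notation. Since $E_{n-1}g_n=0$, we may replace $\Delta_n(f)$ by $\rho_n(f)=E_nf(W_n)$. Moving $E_n$ onto $g_n$, the $j$-th term becomes

$$\sqrt n\,E[\chi_na_{n-1}\,g_nf(W_n)]-\sqrt n\,E[\chi_na_{n-1}\,e_nf(W_n)].\tag{4.6}$$

Given $\theta$ and $\mathcal F_{n-1}$, the variable $g_n$ has mean zero and variance one. By (4.2), the first term of (4.6) is

$$E[\chi_na_{n-1}f'(W_{n-1})]+o(1)=E[\chi_na_n\,\rho_n(f')]+o(1).$$

In the second term, replacing $a_{n-1}$ by $a_n$ costs at most $C\sqrt n\,\|e_n\|\sum_i\|\Delta_n(f_i)\|=o(1)$. We may then apply (4.4) with $H_n=\chi_na_nf(W_n)$, which gives

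$$E[\chi_na_n(W_n-S_n)f(W_n)]+o(1)=E\big[\chi_na_n\{\rho_n(wf)-S_n\rho_n(f)\}\big]+o(1).$$

So (4.6) equals $E[\chi_na_n\mathcal A_{\rho_n}f]+o(1)$. By (4.5), the law of $\rho_n$ under $\chi_n\mathbb P$ satisfies (3.3) up to $o(1)$.

Finally, $E[\chi_n\rho_n(w^4)]\le C\,EW_n^4\le C$. This gives tightness in $\mathcal P_2$ and uniform integrability of $S_n$. Every limit law therefore satisfies (3.3) for $f_j\in\mathcal D$, and by approximation for all $f_j\in C_c^\infty$. By Theorem 2 it belongs to $\mathcal C$. ∎

The telescoping over sample sizes in Step 2 is in the spirit of the correlation bound of Montanari (2008).

## 5 Asymptotic theory of the inverse reference distribution

From now on $g_\theta=\gamma_\theta/\sigma(\theta)$, and $W_n$, $\rho_n$ and $S_n$ refer to this choice.

### 5.1 The cross-validation statistic as a posterior mean

**Theorem 5.** *Assume (A1) and (A2). Then $p_n-\{1-\Phi(R_n)\}\to0$ in probability. Moreover, $R_n-S_n\to0$ in probability along a set of density one.*

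*Proof.* Write $\xi_{i,n}=\xi(x_i,\pi_{i,n})$ and $\gamma_i=\gamma_\theta(Z_i)$. The sequence

$$\pi_{1,n}(\psi)=E[\psi(x_1)\mid y_1,Z_2,\ldots,Z_n]$$

is a bounded Hilbert space martingale with limit $\pi_\theta(\psi\mid y_1)$. By (A1),

$$\|\xi_{1,n}-\gamma_1\|\to0,\qquad\sum_n\|\xi_{1,n}-\xi_{1,n-1}\|^2<\infty.\tag{5.1}$$

The first summand of $s_n^2$ is $E[\xi_{1,n}^2\mid y_1,Z_2,\ldots,Z_n]$, which tends in $L^1$ to $E[\gamma_1^2\mid y_1,\theta]$. Exchangeability and the law of large numbers give $s_n^2/n\to\sigma^2(\theta)$ in $L^1$. The Berry–Esseen theorem, applied given the data, yields $|p_n-1+\Phi(R_n)|\le C/s_n$. This proves the first assertion.

Put $D_{i,n}=\xi_{i,n}-E_n\gamma_i$. It has conditional mean zero given $(Z_j)_{j\le n,\,j\ne i}$. Let $b_n=\|D_{1,n}-D_{1,n-1}\|^2$. By (5.1) and the martingale property of $E_n\gamma_1$, we have $\|D_{1,n}\|\to0$ and $\sum b_n<\infty$.

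Let $A_1$ be the analogue of $D_{1,n}$ computed without $Z_2$, and $A_2$ the analogue of $D_{2,n}$ computed without $Z_1$. Then $E[D_{1,n}A_2]=E[A_1D_{2,n}]=0$, so

$$E[D_{1,n}D_{2,n}]+E[A_1A_2]=E[(D_{1,n}-A_1)(D_{2,n}-A_2)]\le b_n .$$

Given $\theta,Z_3,\ldots,Z_n$, the variables $A_1$ and $A_2$ are independent and identically distributed. Hence $E[A_1A_2]\ge0$, and

$$\Big\|\frac1{\sqrt n}\sum_{i=1}^nD_{i,n}\Big\|^2\le\|D_{1,n}\|^2+nb_n.\tag{5.2}$$

By Kronecker's lemma the right side has Cesàro limit zero. So, along a set of density one,

$$\frac1{\sqrt n}\sum_i\xi_{i,n}=E_n[\sigma W_n]+o_P(1)=(E_n\sigma)\,S_n+o_P(1).$$

The last step uses $E|(\sigma-E_n\sigma)W_n|\le\|\sigma-E_n\sigma\|\to0$. Divide by $s_n/\sqrt n$, and use (A2) and $\|S_n\|\le1$. ∎

Inequality (5.2) is a version for exchangeable data of the stability bounds for cross-validation of Kumar et al. (2013) and Bayle et al. (2020).

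**Remark 6.** The proof uses (A1) only through (5.1). Suppose instead that $\xi$ is Lipschitz in $\pi$ for total variation, and that the mutual information $I(x_1;\theta\mid y_1)$ is finite. Then (5.1) follows from Pinsker's inequality and the chain rule. This covers Lipschitz functions of the leave-one-out probability integral transform. The roles of $x$ and $y$ can be exchanged, so the conclusions of Theorems 5, 7(a), 9 (the bounds), 10 and 13 hold for these forward checks too.

### 5.2 The limiting null distributions

Let $\mathcal N$ now denote the intersection of the sets in Theorems 4 and 5.

**Theorem 7.**

*(a) Assume (A1) and (A2). For every admissible sequence, the distance from the law of $R_n$ to $\mathcal S$ tends to zero along $\mathcal N$.*

*(b) There is a one-parameter logistic regression model, with a single prior, that satisfies (A2) for $d_1$ and $d_2$ and has the following property under $\mathbb P$. For every $\nu\in\mathcal S$, every set of density one contains a subsequence along which the law of $R_n$ converges to $\nu$.*

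*Proof.* Part (a) follows from Theorems 4 and 5 and Lemma 1.

For (b), let $x_i$ be uniform on $\{0,1\}$, and let $y_i\in\{0,1\}$ differ from $x_i$ with probability $\theta\in[1/5,2/5]$. Put $u_i=1\{x_i\ne y_i\}$. For $d_1$ and $d_2$, the residual $\gamma_\theta(Z_i)$ is a positive multiple of $u_i-\theta$. So (A2) holds, and

$$W_n=\frac{\sum_i(u_i-\theta)}{\sqrt{n\theta(1-\theta)}} .$$

Let $\lambda_n(\Pi)$ be the law of $S_n$ under the prior $\Pi$. For fixed $n$ it is weakly continuous in $\Pi$, because the sample space is finite and the likelihood is positive and continuous.

Let $\Pi'$ have finite support in $(1/5,2/5)$, and let $G$ have finite support. For large $N$, let $\Pi_N$ be the law of

$$\theta'+\vartheta\sqrt{\theta'(1-\theta')/N},\qquad \theta'\sim\Pi'\text{ and }\vartheta\sim G\text{ independent}.$$

Suppose that $N\to\infty$ and $n/N\to\tau>0$. The posterior then identifies $\theta'$ with exponentially small error. Put $t_n=\sum_i(u_i-\theta')/\sqrt{n\theta'(1-\theta')}$. For each of the finitely many values of $\vartheta$, we have $W_n=t_n-\sqrt\tau\,\vartheta+o_P(1)$. The log-likelihood ratio of $\vartheta$ against $0$ is $\sqrt\tau\,\vartheta\,t_n-\tau\vartheta^2/2+o_P(1)$. Bayes' formula and the central limit theorem give

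$$\lambda_n(\Pi_N)\to\nu_{G_\tau},\qquad\text{where }G_\tau\text{ is the law of }\sqrt\tau\,\vartheta.\tag{5.3}$$

We finish with a category argument, as in Freedman (1965). Fix a countable base for the weak topology, and let $O$ be a member that meets $\mathcal S$. By Lemma 1 there are a finitely supported $G$ and a number $\delta>0$ such that $\nu_{G_\tau}\in O$ for all $\tau\in[1,1+\delta]$.

For $k\ge1$, consider the priors $\Pi$ for which some $N\ge k$ has $\lambda_n(\Pi)\in O$ for all $n\in[N,(1+\delta)N]$. They form an open set. By (5.3) this set contains $\Pi_N$ for all large $N$. Since $\Pi_N\to\Pi'$, it is also dense.

By Baire's theorem some prior lies in all these sets. For that prior, each set $\{n:\lambda_n(\Pi)\in O\}$ has positive upper density, so it meets every set of density one infinitely often. Theorem 5 transfers the conclusion from $S_n$ to $R_n$. ∎

**Remark 8.** Give the same logistic model the uniform prior. The classical Bernstein–von Mises theorem shows that $\rho_n\to N(0,1)$ in probability, and $EW_n^2=1$ then gives $S_n\to0$. Hence $p_n\to1/2$, and by Theorem 11 below no sample sizes need be excluded. Here $p_n$ depends on the data only through the $u_i$, whose law is the same for every design. So uniformity of $p_n$ fails for nonrandom covariates as well.

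## 6 Asymptotic theory of the error rate

### 6.1 The sharp bound on the Type-I error

Recall that $z=\Phi^{-1}(1-\alpha/2)$ and that $\alpha^*$ is defined by (1.1). Put

$$B(z)=\frac{2\phi(z)}{2\phi(z)+z\{2\Phi(z)-1\}} .$$

**Theorem 9.** *Assume (A1) and (A2). For every admissible sequence,*

$$\limsup_{n\in\mathcal N}\ \mathbb P^{(n)}(\text{the check rejects at sample size }n)\le\alpha^*.\tag{6.1}$$

*In the model of Theorem 7(b), equality holds under $\mathbb P$ for every choice of a set $\mathcal N$ of density one. Moreover,*

$$\alpha<\alpha^*\le B(z)\le\alpha(1+z^{-2}).\tag{6.2}$$

For $\alpha=0.10$, $0.05$ and $0.01$, the bound $B(z)$ is below $0.123$, $0.0591$ and $0.0113$, respectively.

*Proof.* By Lemma 3, the map $\nu\mapsto\nu(|s|>z)$ is continuous on the compact set $\mathcal S$, so its maximum there is $\alpha^*$. Whenever the law of $R_n$ tends to some $\nu\in\mathcal S$, Theorem 5 shows that the rejection probability tends to $\nu(|s|>z)$. Theorem 7 now gives (6.1) and its sharpness.

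For the upper bound, write $B=B(z)$. Let $f(s)=B\{\Phi(s)-\frac12\}/\phi(s)$ on $[-z,z]$, extended continuously by constants. Then $f$ is nondecreasing and Lipschitz. It satisfies $f'-sf=B$ on $(-z,z)$ and $zf(z)=1-B$. Hence

$$sf(s)-f'(s)\ge1\{|s|>z\}-B\qquad\text{for }|s|\ne z .$$

Under $Q_G$, integration by parts using (3.1) gives

$$E[Sf(S)]=E[(1-V)f'(S)]\le Ef'(S).$$

So $\nu_G(|s|>z)\le B$. This test function is the one adapted to the least favourable density of Huber (1964). The Mills ratio bounds $\alpha\le2\phi(z)/z\le\alpha(1+z^{-2})$ give the last inequality in (6.2).

For the lower bound, take $G=(1-\epsilon)\delta_0+\epsilon\delta_a$ with $a>0$. Then

$$S(\rho_{G,t})=t-\frac{\epsilon a\,\phi(t-a)}{p_G(t)}\in(t-a,t).$$

This is below $-z$ for $t<-z$, and above $z$ for $t>z+a$. Expanding in $\epsilon$ on $[z,z+a]$ shows that it exceeds $z$ for all $t>z+\epsilon a\phi(z-a)/\phi(z)+O(\epsilon^2)$. Therefore

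$$\nu_G(|s|>z)\ge\alpha+\epsilon\{\Phi(a-z)-a\phi(a-z)-\alpha\}+O(\epsilon^2).$$

The coefficient of $\epsilon$ is positive for large $a$, so $\alpha^*>\alpha$. ∎

### 6.2 The frequency of errors along one data sequence

The probability in (6.1) averages over the parameter. The same constant also bounds the logarithmic frequency of errors for the realized parameter and data. Let $I_n$ indicate rejection at sample size $n$.

**Theorem 10.** *Assume (A1) and (A2). For every $\epsilon>0$,*

$$\mathbb P\Big(\frac1{\log N}\sum_{n\le N}\frac{I_n}n>\alpha^*+\epsilon\Big)\to0\qquad\text{as }N\to\infty .$$

*Proof.* For $n\ge3$, let $l_n=\lfloor n/\log n\rfloor$ and $J_n=E_{l_n}I_n$. For each $\eta>0$ we have $\mathbb P(J_n>\alpha^*+\eta)\to0$ along $\mathcal N$. Otherwise, conditioning on these events along a subsequence would give an admissible sequence that violates (6.1). The complement of $\mathcal N$ has logarithmic density zero, so the logarithmic average of $(J_n-\alpha^*)_+$ tends to zero in $L^1$.

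Next, $I_n-J_n$ is orthogonal to $I_k-J_k$ whenever $k\le l_n$. Hence

$$\Big\|\sum_{3\le n\le N}\frac{I_n-J_n}n\Big\|^2\le2\sum_{3\le n\le N}\frac1n\sum_{l_n<k\le n}\frac1k=O(\log N\,\log\log N).$$

Dividing by $(\log N)^2$ completes the proof. ∎

## 7 The exceptional sample sizes

### 7.1 Models with no exceptional sample sizes

Let $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and consider the following condition.

- **(A3)** There are estimators $\hat P_n$ based on $n$ observations, and numbers $\epsilon_n=o(n^{-1/4})$, such that $\mathbb P\{d_H(P_\theta,\hat P_n)>\epsilon_n\}=o(1/n)$.

The estimators need not be Bayesian. If they exist uniformly over the parameter space, then (A3) holds for every prior. By Hoeffding's inequality, this is so in the logistic model of Theorem 7.

**Theorem 11.** *Under (A1)–(A3), the set $\mathcal N$ of Section 5.2 may be taken to be the set of all positive integers.*

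*Proof.* Let $\mathcal G$ be either $\mathcal F_{n-1}$ or $\sigma(y_1,Z_2,\ldots,Z_{n-1})$. Let $U$ be a uniformly bounded, Hilbert space valued variable that is measurable with respect to $\theta$ and $\mathcal G$. Put

$$\bar U=U-E(U\mid\mathcal G),\qquad\Gamma=E(\bar U\mid\mathcal G,Z_n).$$

Let $\theta'$ be an independent draw from the posterior given $\mathcal G$. Regarding $\Gamma$ as a function of $Z_n$, conditional independence gives

$$\|\Gamma\|^2=E\langle\bar U,P_\theta(\Gamma)\rangle=E\langle\bar U,(P_\theta-P_{\theta'})(\Gamma)\rangle .$$

Also $|(P-P')(\Gamma)|^2\le2\,d_H^2(P,P')\,(P+P')(|\Gamma|^2)$. The Cauchy–Schwarz inequality therefore yields

$$\|\Gamma\|^2\le4E\big[|\bar U|^2d_H^2(P_\theta,P_{\theta'})\big]\le16\,\epsilon_{n-2}^2\|\bar U\|^2+o(1/n).\tag{7.1}$$

The last step compares both $P_\theta$ and $P_{\theta'}$ with the estimator $\hat P$ based on $Z_2,\ldots,Z_{n-1}$.

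The triangle inequality for $d_H$ gives

$$\int d_H^2\big(P(\cdot\mid y),\hat P(\cdot\mid y)\big)\,dP\le4\,d_H^2(P,\hat P).$$

So substituting $\hat P$ for $P_\theta$ estimates each of $\pi_\theta(\psi\mid y_1)$, $\gamma_1$ and $\sigma^2(\theta)$ with $L^2$ error $o(n^{-1/4})$.

Apply (7.1) to $U=\pi_\theta(\psi\mid y_1)$ with the second choice of $\mathcal G$, and to $U=\gamma_1$ with the first. In both cases $\|\Gamma\|^2=o(1/n)$. Thus $nb_n\to0$ in (5.2).

In the proof of Theorem 4, use the approximants (4.1) with $\gamma=\gamma_\theta$ and $\eta\to0$. They converge to $g$ in $L^2$ by (A2). Each is a Lipschitz function of $(\gamma_\theta,\sigma^2)$, so $\|e_n\|=o(n^{-1/4})$. Finally, (4.2) and (7.1) with $U=f(W_{n-1})$ give $\|\Delta_n(f)\|=o(n^{-1/4})$. Both sequences in (4.3) therefore tend to zero. ∎

### 7.2 A model with exceptional sample sizes

**Theorem 12.** *There is a model satisfying (A2) for $d_1$ and $d_2$ in which, under $\mathbb P$ and at every level $\alpha$, the rejection probability tends to one along $n=2^{12k}$.*

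*Proof.* Let $y=(k,j,t)$ be generated as follows. The level $k\ge1$ has probability $2^{-k}$. The index $j$ is uniform on $\{1,\ldots,2^{8k}\}$. The vector $t$ is uniform on $\mathbb F_2^\ell$, where $\ell=2^{3k}$.

Under the prior, the vectors $\theta_{kj}\in\mathbb F_2^\ell$ are independent and uniform. Given $y$ and $\theta$, let $x\in\{-1,1\}$ have mean $(1-1/\ell)(-1)^{\theta_{kj}\cdot t}$. This defines $P_\theta$, and (A2) holds.

Take $n=2^{12k}$, and group the observations into blocks by the first two coordinates of $y$. Call a block of level $k$ *critical* if

- it has exactly $\ell+1$ observations,
- their vectors $t$ span $\mathbb F_2^\ell$, and
- the unique nonempty subset $A$ of them whose vectors sum to zero has $|A|\ge\ell/2$.

The block size is binomial with mean $\ell$, so it equals $\ell+1$ with probability at least $C^{-1}\ell^{-1/2}$. Given this, the first $\ell$ vectors form a basis with probability at least $1/4$. The last vector then has at least $\ell/2$ nonzero coordinates in that basis with probability at least $1/2$.

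So the number $M$ of critical blocks has $EM\ge C^{-1}2^{13k/2}$. Changing one $y_i$ changes $M$ by at most $2$, and the Efron–Stein inequality gives $\operatorname{var}M\le2n$. Hence $M\ge C^{-1}2^{13k/2}$ with probability tending to one.

Given $\mathbf Y_n$, the blocks are independent. In a critical block the covariates have probability function proportional to $1+b\omega$, where

$$\omega=\prod_{i\in A}x_i,\qquad b=(1-1/\ell)^{|A|}\in[1/4,e^{-1/2}].$$

The leave-one-out mean of $x_i$ is $b\omega x_i$ for $i\in A$, and zero for the other members of the block. The block therefore contributes $-\kappa b|A|(\omega-b)$ to $\sum_i\xi_{i,n}$. Here $\kappa=(1-b^2+c)^{-1/2}$ for $d_1$, and $\kappa=2(1-b^2+c)^{-1}$ for $d_2$. This contribution is bounded by $C\ell$ and has variance at least $\ell^2/C$.

Condition also on the noncritical blocks. For fixed $a$, the Berry–Esseen theorem bounds the conditional probability of $|\sum_i\xi_{i,n}|\le a\sqrt n$ by

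$$C\Big(\frac{a\sqrt n}{\ell\sqrt M}+\frac1{\sqrt M}\Big)=O_P(2^{-k/4}).$$

Since $s_n\le C\sqrt n$, we get $|R_n|\to\infty$ in probability. The first assertion of Theorem 5 completes the proof. ∎

## 8 Modification of the check for practical implementation

### 8.1 Exact calibration by the posterior variance

Let $V_n=V(\rho_n)$, which can be computed from posterior draws of $\theta$. Every $Q\in\mathcal C$ has $E\rho=N(0,1)$, and hence $ES^2=1-EV$. It follows that, along $\mathcal N$, the tail probability $p_n$ is asymptotically uniform if and only if $V_n\to0$ in probability. More generally, convergence of $V_n$ alone forces normal limits.

**Theorem 13.** *Assume (A1) and (A2), and suppose that $V_n\to v$ in probability for some finite random variable $v$. Then $v\le1$ almost surely and, along $\mathcal N$,*

$$\mathcal W_2\big(\rho_n,N(R_n,v)\big)\xrightarrow{P}0,\qquad (R_n,v)\xrightarrow{w}(\sqrt{1-v}\,W,\ v),$$

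*where $W\sim N(0,1)$ is independent of $v$. If $v<1$ almost surely, then $R_n/\sqrt{1-V_n}$ is asymptotically standard normal along $\mathcal N$.*

*Proof.* Let $(\rho,v)$ be a subsequential weak limit of $(\rho_n,v)$. Then $V(\rho)=v$. Apply Theorem 4 with $d\mathbb P_0/d\mathbb P$ proportional to an arbitrary positive, bounded, continuous function of $v$. By Theorem 2, the identity (3.4) then holds conditionally on $v$.

As $L_t>0$, we obtain $V(\rho^{[t]})=v$ almost surely for all rational $t$. By (3.2),

$$L_t=\exp\{-tS+(v-1)t^2/2\},$$

so $\rho=N(S,v)$. The identity $E(L_t\mid v)=1$ now reads $E(e^{-tS}\mid v)=e^{(1-v)t^2/2}$. Hence $v\le1$, and $S$ is $N(0,1-v)$ given $v$. Theorem 5 lets us replace $S_n$ by $R_n$. ∎

### 8.2 Multiple testing for inverse model selection

Consider models $\mathcal M_1,\ldots,\mathcal M_K$ satisfying (A1) and (A2), with laws $\mathbb P_k$ and statistics $R_n^{(k)}$. Let $H_{0k}$ state that the true law of the data sequence is absolutely continuous with respect to $\mathbb P_k$. Discard $\mathcal M_k$ when $B(|R_n^{(k)}|)\le\alpha/K$.

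**Corollary 14.** *Along a set of density one, the probability of discarding any model whose null hypothesis holds has upper limit at most $\alpha$. Any model for which $n^{-1/2}|\sum_i\xi_{i,n}|\to\infty$ in probability is discarded with probability tending to one.*

*Proof.* The function $B$ decreases continuously from $1$ to $0$. By Theorem 9, each true null hypothesis is rejected with asymptotic probability at most $\alpha/K$, and a union bound gives the first assertion. The second follows from $s_n\le C\sqrt n$. ∎

This rule uses only the inverse cross-validation posteriors. It applies at every level $\alpha$, with a single response per covariate.

## 9 Summary and discussion

The leave-one-out inverse reference distribution does not give a uniform tail probability, but its asymptotic null behaviour can be described completely. Whatever the likelihood and the prior, its limits outside a set of sample sizes of density zero come from the normal location problem, and every such limit occurs. The worst Type-I error is therefore the constant $\alpha^*$ of (1.1), which exceeds $\alpha$ by a factor of at most $1+z^{-2}$. When the posterior variance of the standardized sum converges to a limit below one, a variance correction makes the check asymptotically exact.

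Our results concern bounded additive discrepancies, proper priors, and exchangeable pairs whose covariates follow the prior assigned to them. That prior may depend on $\theta$, so it can be learned from the data. Some link between the design and the covariate prior is needed, since with uninformative responses the check simply compares the two. We have not treated serially dependent responses or the data-dependent covariate prior of Chatterjee and Bhattacharya (2020a,b). We have also bounded, but not evaluated, the one-dimensional supremum that defines $\alpha^*$.

## Appendix: Preliminaries on sets of density one

**Lemma A.1.** *Countably many nonnegative sequences $(a_n^{(j)})_{n\ge1}$, each with Cesàro limit zero, all tend to zero along one set of density one.*

*Proof.* This is the standard Koopman–von Neumann argument. The sequence $a_n=\sum_j2^{-j}\min(1,a_n^{(j)})$ has Cesàro limit zero. So $\bar a_n=\sup_{N\ge n}N^{-1}\sum_{i\le N}a_i$ decreases to zero. Take $\mathcal N=\{n:a_n\le\sqrt{\bar a_n}\}$. At most $N\sqrt{\bar a_N}$ integers $n\le N$ lie outside $\mathcal N$. ∎
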